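\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\idE}{\mathcal{E}_{\texttt{ID}}^{+}}
\newcommand{\CS}{\mathcal{CS}_n^{(1-\alpha)}}
\newcommand{\simplex}{\Delta^{K-2}}
\newcommand{\ttau}{\tilde{\tau}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{An Elementary Proof of Coverage\\ under Synthetic Parallel Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Synthetic Parallel Trends, the treatment effect is partially identified
by a linear system with estimated coefficients and unknown convex weights.
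\citet{L25} proves that a confidence set based on a profiled quadratic
criterion is pointwise valid, using a Donsker theorem and the Delta method for
directionally differentiable maps. I prove this theorem, for the same
confidence set and under the same assumptions, with Chebyshev's inequality as
the only probabilistic tool. On the identified set, the critical value is zero
and the test statistic is of order $n^{-1/2}$, so the statistic falls below the
small constant that the procedure adds to the critical value. The argument
shows that the whole identified set is covered with probability tending to one,
uniformly over data generating processes. I also show that the theorem is false
without the added constant, and find how fast that constant may shrink.

\medskip
\noindent\textsc{Keywords}: synthetic control, partial identification, linear
programs with estimated coefficients, first-order degeneracy.
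\end{abstract}

\section{Introduction}

Policy evaluations with panel data often impute the missing trend of a treated
unit by a weighted average of control trends. When the panel is short, many
weights fit the pre-treatment data, and they can disagree about the
counterfactual. The Synthetic Parallel Trends (SPT) framework of \citet{L25}
keeps all such convex weights and obtains an identified set for the treatment
effect. Its main theorem (Theorem 4.1 there) says that a confidence set,
obtained by inverting a test that profiles out the weights, covers each point of
the identified set with limiting probability at least $1-\alpha$.\footnote{All
references to \citet{L25} are to the version dated November 8, 2025.}

The original proof derives the limit distribution of the profiled criterion. It
linearizes the sample means, shows that a class of functions indexed by the
weights is Donsker, invokes the Hadamard directional differentiability of the
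minimum, applies a functional Delta method, and then argues by cases according
to whether the limit has an atom at the rejection threshold.

In this paper, I show that none of these steps is needed. A value belongs to the
identified set exactly when some weight makes the population moments vanish, and
this has two consequences. First, the critical value is zero, because the random
variable that defines it has the population moments as a factor. Second, the
sample moments at that weight consist of estimation error only. The profiled
criterion is at most their squared norm, which is $O_p(n^{-1})$, so the test
statistic, $\sqrt n$ times the criterion, tends to zero. Since the procedure
adds a constant $\varsigma>0$ to the critical value, the test accepts with
probability tending to one. This is the entire argument for Theorem
\ref{thm:main}. It uses no central limit theorem and no differentiability, and
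it treats all sampling designs at once.

The proof also yields more than the original statement. The limiting coverage
equals one, it holds for the whole identified set simultaneously, and it is
uniform over data generating processes (DGPs). Uniformity is left open in the
conclusion of \citet{L25}. The reliance on $\varsigma$ belongs to the theorem
and not to my proof: with $\varsigma=0$, coverage can tend to zero.

\subsection{Related Literature}

The closest work is \citet{L25}, whose proof builds on \citet{FS19} and is the
only earlier proof of the theorem that I know of. The model, the confidence set,
and the bootstrap procedure below all come from that paper, which takes the
constant $\varsigma$ from \citet{AS13}.

Both ideas in my argument are known in other settings. That a profiled quadratic
criterion has zero first derivative when the moment conditions hold is an
instance of first-order degeneracy. \citet[Example 2.6]{CF19} record it for the
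overidentification test and go on to develop second-order asymptotics. That a
level set of a sample criterion contains the identified set with probability
tending to one, once the level dominates the sampling error, underlies the set
estimators of \citet{MT02} and \citet*{CHT07}. Bounding a minimized criterion by
its value at a true parameter is routine in extremum estimation. My contribution
is to notice that the SPT confidence set coincides with such a level set on the
identified set, and to turn this into a direct proof.

A separate literature designs other tests for linear systems with estimated
coefficients. \citet{BPSSTT26} establish the uniform validity of a
sample-splitting test and list SPT among their examples. \citet{BM26} invert
feasibility tests to obtain confidence intervals for the value of a linear
program. These results concern different confidence sets and are not used here.

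\medskip
\noindent\textbf{Outline}: Section \ref{sec:setup} describes the model and the
data. Section \ref{sec:inf} states the coverage theorem and two complements.
Section \ref{sec:conclusion} closes with an open question. The proofs are in
Appendix \ref{appn:A}. Appendix \ref{appn:B}, on which no other proof depends,
treats values outside the identified set.

\section{Setup and Notation}\label{sec:setup}

There are $K\geq2$ aggregate units and $T=T_0+1$ periods, with $K$ and $T$
fixed. Only unit $1$ is treated, and only in period $T$. Write $\mu_t^k(0)$ and
$\mu_t^k(1)$ for the untreated and treated population means of unit $k$ in
period $t$. The observed mean $\mu_t^k$ equals $\mu_t^k(0)$, except that
$\mu_T^1=\mu_T^1(1)$. The treatment effect is $\tau\equiv\mu_T^1(1)-\mu_T^1(0)$.
Let $\mu\in\RR^{KT}$ stack the observed means, and let $\simplex$ be the set of
nonnegative weights $\omega=(\omega_2,\dots,\omega_K)'$ that sum to one.

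\begin{asm}[SPT with Convex Weights]\label{asm:spt}
For some $\omega\in\simplex$ and every $t\in\{2,\dots,T\}$,
\[
\sum_{k=2}^K\omega_k\big(\mu_t^k(0)-\mu_{t-1}^k(0)\big)
=\mu_t^1(0)-\mu_{t-1}^1(0).
\]
\end{asm}

Let $D(\omega)$ be the $T_0\times KT$ matrix that sends an array $x=(x_t^k)$ to
the vector with entries
\[
\sum_{k=2}^K\omega_k\big(x_t^k-x_{t-1}^k\big)-\big(x_t^1-x_{t-1}^1\big),
\qquad t=2,\dots,T.
\]
Each entry is at most $4\|x\|_\infty$ in absolute value, so
\begin{equation}\label{eqn:D}
\|D(\omega)x\|^2\leq16\,T_0\,\|x\|_\infty^2
\qquad\text{for all }\omega\in\simplex.
\end{equation}
With $e\equiv(0,\dots,0,1)'\in\RR^{T_0}$, the moment function and the identified
set are\footnote{In the notation of \citet{L25},
$D(\omega)=J(\omega)\mathfrak{L}$ and $D(\omega)\mu=A\omega-b$.}
\begin{equation}\label{eqn:idE}
m_{\ttau}(\omega)\equiv D(\omega)\mu+\ttau e,\qquad
\idE\equiv\big\{\ttau\in\RR:\ m_{\ttau}(\omega)=0
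\text{ for some }\omega\in\simplex\big\}.
\end{equation}
Assumption \ref{asm:spt} says precisely that $\tau\in\idE$, and it has no other
role. The next assumption lists the sampling designs and the moment bound of the
original theorem.

\begin{asm}[Sampling]\label{asm:sample}
The sample consists of $n$ independent observations, and $G_i$ is the unit of
individual $i$. For some constants $\epsilon>0$ and $C<\infty$, one of the
following holds, with $\pi_{kt}\geq\epsilon$ for all $k$ and $t$.
\begin{enumerate}[(i)]
\item (Panel) The vectors $(Y_{i1},\dots,Y_{iT},G_i)$ are identically
distributed, $\pi_{kt}\equiv\PP(G_i=k)$, and $\EE[Y_{it}^2]<C$ for all $t$.
\item (Repeated cross-sections, random periods) The vectors $(Y_i,G_i,T_i)$ are
identically distributed, $\pi_{kt}\equiv\PP(G_i=k,T_i=t)$, and $\EE[Y_i^2]<C$.
\item (Repeated cross-sections, fixed periods) The periods $T_i$ are nonrandom.
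The $n_t$ pairs $(Y_i,G_i)$ with $T_i=t$ have law $\PP_t$, where
$n_t/n\to\pi_t$, $\pi_{kt}\equiv\pi_t\PP_t(G_i=k)$, and
$\sum_t\pi_t\EE_t[Y_i^2]<C$.
\end{enumerate}
\end{asm}

In design (i), let $I_i^{kt}$ be the indicator of $\{G_i=k\}$. In designs (ii)
and (iii), let it be the indicator of $\{G_i=k,T_i=t\}$, and put
$Y_{it}\equiv Y_i$. In every design, $\mu_t^k$ is the mean of $Y_{it}$ given
$I_i^{kt}=1$, and the corresponding conditional variance satisfies
$\sigma_{kt}^2\leq C/\epsilon$. The cell counts and cell means are
\[
N_{kt}\equiv\sum_{i=1}^nI_i^{kt},\qquad
\widehat\mu_t^k\equiv\frac1{N_{kt}}\sum_{i=1}^nI_i^{kt}Y_{it},
\]
where the mean of an empty cell is set to an arbitrary value. The expected count
$\nu_{kt}\equiv\EE[N_{kt}]$ satisfies $\nu_{kt}/n\to\pi_{kt}$.

\medskip
\noindent\textbf{Notation.} $\|x\|$ is the Euclidean norm of $x$, and
$\|x\|_\infty$ is its largest entry in absolute value. The $\beta$-quantile of a
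random variable $X$ is $\inf\{c:\PP(X\leq c)\geq\beta\}$.

\section{Inference on the Identified Set}\label{sec:inf}

The sample moment function is
$\widehat m_{\ttau}(\omega)\equiv D(\omega)\widehat\mu+\ttau e$. Profiling out
the weights gives
\[
\widehat Q_n(\ttau)\equiv\min_{\omega\in\simplex}\|\widehat m_{\ttau}(\omega)\|^2,
\qquad
Q(\ttau)\equiv\min_{\omega\in\simplex}\|m_{\ttau}(\omega)\|^2.
\]
Let $\Omega(\ttau)$ be the set of weights that attain $Q(\ttau)$. The critical
value $c_\beta(\ttau)$ of \citet{L25} is the $\beta$-quantile of
\begin{equation}\label{eqn:psi}
\psi(\ttau)\equiv\min_{\omega\in\Omega(\ttau)}2\,m_{\ttau}(\omega)'D(\omega)Z,
\end{equation}
where $Z$ is the Gaussian limit of $\sqrt n(\widehat\mu-\mu)$. The law of $Z$
will not matter for coverage. The confidence set is
\begin{equation}\label{eqn:CS}
\CS\equiv\Big\{\ttau\in\RR:\ \sqrt n\,\widehat Q_n(\ttau)\leq
c_{1-\alpha+\varsigma}(\ttau)+\varsigma\Big\}.
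\end{equation}
Here $\varsigma$ is the infinitesimal uniformity factor of \citet{AS13}, an
arbitrarily small positive constant that does not depend on $n$. I take
$\varsigma<\alpha$ so that the quantile level is below one. A larger $\varsigma$
only enlarges the set.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{asm:spt} and \ref{asm:sample}, for every
$\alpha\in(0,1)$ and $\varsigma\in(0,\alpha)$,
\[
\lim_{n\to\infty}\PP\big(\idE\subseteq\CS\big)=1.
\]
In particular, $\lim_{n\to\infty}\PP\big(\ttau\in\CS\big)\geq1-\alpha$ for all
$\ttau\in\idE$.
\end{theorem}

The last sentence is Theorem 4.1 of \citet{L25}. The proof compares the two
sides of the inequality in \eqref{eqn:CS}: on $\idE$, the right side equals
$\varsigma$ and the left side is $O_p(n^{-1/2})$.

\begin{remark}[The Limit Distribution]\label{rem:limit}
\citet{L25} introduces $\psi(\ttau)$ as the limit in distribution of
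$\sqrt n\big(\widehat Q_n(\ttau)-Q(\ttau)\big)$ and derives the formula
\eqref{eqn:psi} for it. My proof does not borrow that derivation. It shows
separately that the formula and the limit are both zero on $\idE$, so Theorem
\ref{thm:main} holds under either definition. Critical values outside $\idE$ do
not enter the theorem. For completeness, Appendix \ref{appn:B} checks that the
two definitions agree there as well.
\end{remark}

\subsection{The Role of the Uniformity Factor}

The next result quantifies Theorem \ref{thm:main} and shows that any proof of
it must use $\varsigma>0$.

\begin{prop}\label{prop:slack}
Fix $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item Under the assumptions of Theorem \ref{thm:main}, whenever all $\nu_{kt}$
are positive,
\begin{equation}\label{eqn:finite}
\PP\big(\idE\not\subseteq\CS\big)\leq\sum_{k=1}^K\sum_{t=1}^T
\frac{2}{\nu_{kt}}
\left(1+\frac{16\,T_0\,\sigma_{kt}^2\sqrt n}{\varsigma}\right).
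\end{equation}
\item Replace $\varsigma$ in \eqref{eqn:CS} by a nonrandom sequence
$\varsigma_n\in[0,\alpha)$. If $\sqrt n\,\varsigma_n\to\infty$, Theorem
\ref{thm:main} remains true. Otherwise, some DGP satisfying Assumptions
\ref{asm:spt} and \ref{asm:sample} has
$\liminf_n\PP\big(\tau\in\CS\big)<1-\alpha$. If $\sqrt n\,\varsigma_n\to0$, the
coverage under this DGP tends to zero.
\end{enumerate}
\end{prop}

\begin{remark}[Uniform Validity]
In designs (i) and (ii), $\nu_{kt}\geq n\epsilon$, so the right side of
\eqref{eqn:finite} is at most
\[
\frac{2KT}{\epsilon n}+\frac{32\,KT\,T_0\,C}{\epsilon^2\varsigma\sqrt n}.
\]
In design (iii), twice this bound applies as soon as $n_t/n\geq\pi_t/2$ for all
$t$. Coverage therefore tends to one uniformly over all DGPs with given
$(K,T,\epsilon,C)$ and, in design (iii), given stratum sizes. No condition on
the rank of the trend matrix is involved. The bound is informative only when
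$\varsigma\sqrt n$ is large, which for a very small $\varsigma$ requires a very
large sample.
\end{remark}

\subsection{Bootstrap Critical Values}

The same reasoning covers the feasible confidence set. Procedure 1 of
\citet{L25} draws iid standard exponential multipliers $W_i$, independent of the
sample, and computes cell means $\breve\mu$ with $W_iI_i^{kt}$ in place of
$I_i^{kt}$. Let $\breve m_{\ttau}(\omega)\equiv D(\omega)\breve\mu+\ttau e$. For
a step size $s_n\to0$ with $r_n\equiv s_n\sqrt n\to\infty$, the estimated
critical value $\widehat c_\beta(\ttau)$ is the $\beta$-quantile, conditional on
the sample, of
\begin{equation}\label{eqn:boot}
\widehat\psi_n(\ttau)\equiv\frac1{s_n}\left[\min_{\omega\in\simplex}
\Big\{\|\widehat m_{\ttau}(\omega)\|^2
+r_n\big(\|\breve m_{\ttau}(\omega)\|^2-\|\widehat m_{\ttau}(\omega)\|^2\big)\Big\}
-\widehat Q_n(\ttau)\right].
\end{equation}

\begin{prop}\label{prop:boot}
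Under the assumptions of Theorem \ref{thm:main},
$\widehat c_\beta(\ttau)\xrightarrow{p}0=c_\beta(\ttau)$ for all $\ttau\in\idE$
and $\beta\in(0,1)$. Hence the set \eqref{eqn:CS} with $\widehat c$ in place of
$c$ covers each $\ttau\in\idE$ with probability tending to one.
\end{prop}

Proposition 4.1 of \citet{L25} obtains consistency under the additional
condition that the distribution function of $\psi(\ttau)$ is continuous and
increasing at $c_\beta(\ttau)$. That condition fails on $\idE$, where
$\psi(\ttau)=0$. Proposition \ref{prop:boot} shows that the conclusion holds
without it.

\section{Conclusion}\label{sec:conclusion}

The coverage theorem for SPT follows from evaluating the sample criterion at one
valid weight and applying Chebyshev's inequality. The proof strengthens the
conclusion to simultaneous and uniform coverage. It also locates the source of
the guarantee, which is the constant $\varsigma$ and not the nominal level. How
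the bootstrap version behaves when $\varsigma\sqrt n$ is small is a separate,
second-order question that neither proof addresses. The methods of \citet{CF19}
are a natural starting point for it.

\appendix

\section{Proofs of Main Results}\label{appn:A}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: The critical value.} Let $\ttau\in\idE$. By \eqref{eqn:idE},
$Q(\ttau)=0$, so $m_{\ttau}(\omega)=0$ for every $\omega\in\Omega(\ttau)$. Hence
$\psi(\ttau)=0$ by \eqref{eqn:psi}, and $\ttau\in\CS$ if and only if
$\sqrt n\,\widehat Q_n(\ttau)\leq\varsigma$.

\emph{Step 2: The statistic.} Pick any $\omega^*\in\Omega(\ttau)$. Since
$m_{\ttau}(\omega^*)=0$, we have
$\widehat m_{\ttau}(\omega^*)=D(\omega^*)(\widehat\mu-\mu)$. By \eqref{eqn:D},
\begin{equation}\label{eqn:key}
0\leq\widehat Q_n(\ttau)\leq\|\widehat m_{\ttau}(\omega^*)\|^2
\leq16\,T_0\,\|\widehat\mu-\mu\|_\infty^2.
\end{equation}
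The right side does not depend on $\ttau$.

\emph{Step 3: The cell means.} Let
$S_{kt}\equiv\sum_{i=1}^nI_i^{kt}(Y_{it}-\mu_t^k)$, so that
$\widehat\mu_t^k-\mu_t^k=S_{kt}/N_{kt}$ when $N_{kt}>0$. In each design,
$S_{kt}$ is a sum of independent mean-zero terms and $N_{kt}$ is a sum of
independent indicators. Therefore
\begin{equation}\label{eqn:var}
\EE[S_{kt}^2]=\nu_{kt}\sigma_{kt}^2,\qquad
\EE\big[(N_{kt}-\nu_{kt})^2\big]\leq\nu_{kt}.
\end{equation}
Since $\nu_{kt}/n\to\pi_{kt}$, Chebyshev's inequality gives
$S_{kt}/n=O_p(n^{-1/2})$ and $N_{kt}/n\xrightarrow{p}\pi_{kt}>0$. There are
finitely many cells, so $\|\widehat\mu-\mu\|_\infty=O_p(n^{-1/2})$.

By Steps 2 and 3,
$\sup_{\ttau\in\idE}\sqrt n\,\widehat Q_n(\ttau)=O_p(n^{-1/2})$. This is at most
$\varsigma$ with probability tending to one, and then $\idE\subseteq\CS$ by
Step 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slack}]
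(i) Fix a cell and $x>0$, and drop the subscripts $kt$. If
$|\widehat\mu_t^k-\mu_t^k|>x$, then $|S|\geq xN$ (trivially so when $N=0$), and
hence
\[
S^2/x^2+(N-\nu)^2\geq N^2+(N-\nu)^2\geq\nu^2/2.
\]
By \eqref{eqn:var} and Markov's inequality, this has probability at most
$(2/\nu)(1+\sigma^2/x^2)$. Take $x^2=\varsigma/(16\,T_0\sqrt n)$. By Step 1 and
\eqref{eqn:key}, $\|\widehat\mu-\mu\|_\infty\leq x$ implies $\idE\subseteq\CS$.
A union bound over the cells gives \eqref{eqn:finite}.

(ii) If $\sqrt n\,\varsigma_n\to\infty$, the right side of \eqref{eqn:finite}
with $\varsigma=\varsigma_n$ tends to zero. For the converse, take panel data
with $K=2$ and no treatment effect. Let $G_i$ be uniform on $\{1,2\}$, and let
the $Y_{it}$ be iid $\mathcal N(0,\sigma^2)$ across $i$ and $t$ and independent
of the $G_i$. Both assumptions hold, with $\tau=0$ and any $C>\sigma^2$.

The simplex is now a single point, and $\widehat Q_n(0)\geq X^2$ for
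$X\equiv(\widehat\mu_T^2-\widehat\mu_{T_0}^2)-(\widehat\mu_T^1-\widehat\mu_{T_0}^1)$.
Both units are sampled except on an event of probability $2^{1-n}$. Off that
event and given $G_1,\dots,G_n$, the variable $X$ is centered normal with
variance $2\sigma^2(1/N_{1T}+1/N_{2T})\geq8\sigma^2/n$. The critical value at
$0$ is zero by Step 1, so
\[
\PP\big(0\in\CS\big)\leq\PP\big(\sqrt n\,X^2\leq\varsigma_n\big)
\leq\PP\left(\chi_1^2\leq\frac{\sqrt n\,\varsigma_n}{8\sigma^2}\right)+2^{1-n}.
\]
If $\liminf_n\sqrt n\,\varsigma_n<\infty$, a large enough $\sigma$ makes the
lower limit of the right side less than $1-\alpha$. If
$\sqrt n\,\varsigma_n\to0$, the right side tends to zero for every $\sigma>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boot}]
Since $\EE[W_i]=1$ and $\EE[W_i^2]=2$, replacing $I_i^{kt}$ by $W_iI_i^{kt}$
preserves the means of $S_{kt}$ and $N_{kt}$ and at most doubles the right sides
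in \eqref{eqn:var}. Step 3 thus applies to $\breve\mu$. Under the joint law of
the sample and the multipliers,
\[
R_n\equiv4\sqrt{T_0}\,\big(\|\widehat\mu-\mu\|_\infty
+\|\breve\mu-\widehat\mu\|_\infty\big)=O_p(n^{-1/2}).
\]
Take $n$ so large that $r_n\geq1$, and let
$d(\omega)\equiv D(\omega)(\breve\mu-\widehat\mu)$. The expression in braces in
\eqref{eqn:boot} equals
\[
\|\widehat m_{\ttau}(\omega)+r_nd(\omega)\|^2-r_n(r_n-1)\|d(\omega)\|^2.
\]
By \eqref{eqn:D} and \eqref{eqn:key}, it is at least $-r_n(r_n-1)R_n^2$ at every
$\omega$ and at most $r_n^2R_n^2$ at $\omega^*$. Also
$0\leq\widehat Q_n(\ttau)\leq R_n^2$. Therefore
\[
|\widehat\psi_n(\ttau)|\leq r_n^2R_n^2/s_n=s_n\,nR_n^2=o_p(1).
\]
Fix $\eta>0$. By Markov's inequality, the conditional probability of
$\{|\widehat\psi_n(\ttau)|>\eta\}$ given the sample tends to zero in
probability. Whenever it is below $\min\{\beta,1-\beta\}$, we have
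$|\widehat c_\beta(\ttau)|\leq\eta$. This proves the first claim. The second
follows because $\sqrt n\,\widehat Q_n(\ttau)\xrightarrow{p}0$ while
$\widehat c_{1-\alpha+\varsigma}(\ttau)+\varsigma\xrightarrow{p}\varsigma>0$.
\end{proof}

\section{Auxiliary Results}\label{appn:B}

\subsection{Values Outside the Identified Set}

The following limit is due to \citet{L25}. I include a finite-dimensional proof
to support Remark \ref{rem:limit}. It follows the classical envelope argument of
\citet{D66}; see also \citet{S91}.

\begin{prop}\label{prop:limit}
Under Assumption \ref{asm:sample},
$\sqrt n\big(\widehat Q_n(\ttau)-Q(\ttau)\big)\xrightarrow{d}\psi(\ttau)$ for
every $\ttau\in\RR$. If $\ttau\notin\idE$, then $\PP\big(\ttau\in\CS\big)\to0$.
\end{prop}

\begin{proof}
Apply the multivariate central limit theorem to the sums $S_{kt}$, stratum by
stratum in design (iii). Together with $N_{kt}/n\xrightarrow{p}\pi_{kt}$, it
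gives $Z_n\equiv\sqrt n(\widehat\mu-\mu)\xrightarrow{d}Z$. Define the continuous
functions $v(\omega)\equiv2D(\omega)'m_{\ttau}(\omega)$ and
$h(z)\equiv\min_{\omega\in\Omega(\ttau)}v(\omega)'z$. Expanding the square shows
that $\sqrt n\big(\widehat Q_n(\ttau)-Q(\ttau)\big)$ is the minimum over
$\simplex$ of
\[
F_n(\omega)\equiv\sqrt n\big(\|m_{\ttau}(\omega)\|^2-Q(\ttau)\big)
+v(\omega)'Z_n+n^{-1/2}\|D(\omega)Z_n\|^2.
\]
Restricting to $\Omega(\ttau)$ and using \eqref{eqn:D} gives
$\min F_n\leq h(Z_n)+o_p(1)$.

For the lower bound, fix $\eta>0$. Let $U$ be the relatively open set of
$\omega\in\simplex$ such that $\|v(\omega)-v(\omega^*)\|<\eta$ for some
$\omega^*\in\Omega(\ttau)$. On $U$, $F_n\geq h(Z_n)-\eta\|Z_n\|$. The complement
of $U$ is compact and disjoint from $\Omega(\ttau)$, so on it
$\|m_{\ttau}\|^2-Q(\ttau)\geq\kappa$ for some $\kappa>0$, and
$F_n\geq\kappa\sqrt n-O_p(1)$ uniformly. Hence
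$\min F_n\geq h(Z_n)-\eta\|Z_n\|$ with probability tending to one. Since $\eta$
is arbitrary, $\min F_n=h(Z_n)+o_p(1)\xrightarrow{d}h(Z)=\psi(\ttau)$.

If $\ttau\notin\idE$, then $Q(\ttau)>0$, so $\sqrt n\,\widehat Q_n(\ttau)$
diverges in probability while the threshold in \eqref{eqn:CS} is a finite
constant.
\end{proof}

\end{document}
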